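# The optimal rate of quasi-Newton methods that sample Hessian columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomized quasi-Newton methods read a few columns of the Hessian in order to remove the effect of its large eigenvalues. We determine how much this can achieve. Suppose that the $N\times N$ Hessian has $k$ large eigenvalues and that the others have condition number $\kappa$. We give a method that reads $r\ge\tilde\Omega(k)$ columns once and then halves the error with $\tilde O(\sqrt\kappa\,(N/r)^{1/8})$ gradients and Hessian-vector products. Nyström preconditioning gives the exponent $1/2$, and the sharpest known column-sampling bounds lead to $1/4$. We then prove that $1/8$ is optimal. For quadratic objectives in polynomially large dimension, the minimax number of gradients is $\sqrt\kappa+\min\{k,\sqrt\kappa\,(N/r)^{1/8}\}$, up to logarithmic factors. The lower bound covers all randomized algorithms, with arbitrary adaptive pivoting and unlimited computation. In particular, for constant $\kappa$, a method must read about $N/k^8$ columns before it can improve on conjugate gradient.

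## 1. Introduction

Let $f:\mathbb R^N\to\mathbb R$ be smooth, with a nondegenerate local minimizer $\theta_*$. The speed of the preconditioned iteration

$$\theta_{n+1}\leftarrow\theta_n-B^{-1}\nabla f(\theta_n)\tag{1}$$

near $\theta_*$ depends on how well $B$ approximates the Hessian $H$. Duan and Lyu [14] proposed the Randomized Low-rank Quasi-Newton method (RLQN), which builds $B$ from a few columns of $H$ chosen by randomly pivoted Cholesky (RPC) [8]. Their aim was to obtain the convergence of a second-order method while reading only a small part of an approximately low-rank Hessian.

Suppose that $H$ has $k$ large eigenvalues and that the rest lie in $[\mu,\kappa\mu]$. The rate proved in [14] depends on the sum of the remaining eigenvalues, so it allows about $\kappa N$ iterations to halve the error. Conjugate gradient (CG) reads no columns and needs $O(k+\sqrt\kappa)$ iterations [2]. If the large eigenvalues were removed perfectly, $O(\sqrt\kappa)$ would suffice. We ask: *what is the best possible rate for a method that reads $r$ columns of the Hessian?*

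We count two resources. A *column* is a vector $He_i$. A *product* is a vector $Hv$ for arbitrary $v$. On a quadratic objective, a product is equivalent to a gradient evaluation.

**Squared-Hessian Quasi-Newton.** Inner products of columns of $H$ are exact entries of $H^2$. Our method (SHQN) uses them to form a small submatrix of $H^2$. This submatrix and a polylogarithmic number of products suffice to apply $(H^4+\delta^4I)^{-1}$, for a much smaller $\delta$ than Nyström approximation permits:

$$\textbf{(SHQN)}\quad\begin{cases}D_2H^2D_1^T\leftarrow(HD_2^T)^T(HD_1^T)&(\triangleright\ \textit{Submatrix from sampled columns})\\ B^{-1}\approx\sum_j\delta_j^3\,(H^4+\delta_j^4I)^{-1},\ \ \delta_j=2^j\delta&(\triangleright\ \textit{Implicit preconditioner})\\ \theta_{n+1}\leftarrow\theta_n-\mathrm{CG}_B(H,\nabla f(\theta_n))&(\triangleright\ \textit{Preconditioned CG step}).\end{cases}\tag{2}$$

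Here $D_1,D_2$ select and rescale rows.

**Notation.** Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order. We write $|H|=(H^2)^{1/2}$ and $\|v\|_H^2=v^THv$. The letters $c,C$ denote positive absolute constants. In the upper bounds, $\tilde O$ hides powers of $\log N$ and of the logarithm of the ratio $L/\delta$ or $L/\mu$ in the statement. Elsewhere it hides powers of $\log N$. Arithmetic is exact.

**Related works and Contribution.** Table 1 compares the available bounds.

| Method | Columns | Gradients and products per halving |
|---|---|---|
| CG [2] | $0$ | $k+\sqrt\kappa$ |
| RLQN [14] | new ones at every step | $\kappa N$ |
| Nyström-preconditioned CG [13, 16, 20] | $r$ | $\sqrt\kappa\,(N/r)^{1/2}$ |
| CG with a Frobenius-tail approximation [4, 10] | $r$ (or $rN$ entries) | $\sqrt\kappa\,(N/r)^{1/4}$ |
| **SHQN** (Thm. 2) | $r$ | $\sqrt\kappa\,(N/r)^{1/8}$ |
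| **Lower bound** (Thm. 3) | $r$ | $\sqrt\kappa+\min\{k,\sqrt\kappa\,(N/r)^{1/8}\}$ |

Table 1: Logarithmic factors are omitted, and the upper bounds involving $r$ assume $r\ge\tilde\Omega(k)$. Rows three and four are the rates that follow from the cited approximation guarantees.

Our contributions are:

- *A preconditioner governed by the fourth powers of the Hessian eigenvalues*, valid also for indefinite Hessians (Thm. 1).
- *Local linear convergence with the exponent $1/8$* (Thm. 2).
- *A matching lower bound for all randomized, adaptive methods* (Thm. 3, Cor. 4). This is the main result.

The algorithm uses known tools: ridge leverage score sampling [10], gradual decrease of the regularization [17], and the two-level Woodbury preconditioning of Dereziński, Musco and Yang [11], developed further in [12]. Our observation is that, applied to $H^2$, these tools need only columns of $H$ and very few products.

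Lower bounds for products alone appear in [7, 9, 22]. They charge a column as a full product, so they do not apply to our setting, where the columns vastly outnumber the products. The trade-offs in [1, 25] count entire Hessians. The threshold $(N/r)^{1/4}$ behind our exponent is the spiked covariance detection threshold [3], which also appears in sketching [19]. Non-detection does not imply our theorem, because a few products detect the large eigenvalues and can then guide the choice of columns.

## 2. Statement of the algorithm

Algorithm 1 gives the outer iteration of (2). The preconditioner is constructed by Algorithm 2 in Appendix A.

**Algorithm 1** Squared-Hessian Quasi-Newton (SHQN)

> **Input:** $\theta_0$; curvature bounds $\mu\le L$; a level $\delta\in[\mu,2L]$.
>
> Let $H=\nabla^2f(\theta_0)$, accessed only through columns and products.
>
> $B^{-1}\leftarrow$ output of Algorithm 2 on $(H,2L,\delta)$.
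>
> **for** $n=0,1,\dots$ **do**
>
> $\quad p_n\leftarrow\lceil21\sqrt{\delta/\mu}\,\rceil$ steps of CG for $Hp=\nabla f(\theta_n)$, started at $0$ and preconditioned by $B$
>
> $\quad\theta_{n+1}\leftarrow\theta_n-p_n$

## 3. Main results

For a symmetric matrix $H$, define

$$d_4(\delta)=\sum_{i=1}^N\frac{\lambda_i^4}{\lambda_i^4+\delta^4}.$$

**Theorem 1 (Preconditioning from columns)** *Let $H$ be symmetric with $\|H\|\le L$, and let $0<\delta\le L$. With probability at least $1-1/N$, Algorithm 2 reads at most $s=\tilde O(1+d_4(\delta))$ columns, uses $\tilde O(1)$ products and $\tilde O(Ns^2)$ other operations, and returns a procedure that applies $B^{-1}$, where*

$$|H|+\delta I\preceq B\preceq128\,(|H|+\delta I).$$

*Each application takes $\tilde O(1)$ products and $\tilde O(N+s^2)$ other operations.*

For positive semidefinite $H$, the corresponding Nyström guarantee uses about $\sum_i\lambda_i/(\lambda_i+\delta)$ columns [16, 20]. There, an eigenvalue below $\delta$ costs $\lambda_i/\delta$ columns. Here it costs $(\lambda_i/\delta)^4$. Theorem 1 also gives $B\succeq H$ for indefinite $H$, which is the overestimation property used in the global analysis of (1) in [14].

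**A1 (Smooth objective)** *$f$ is twice continuously differentiable near $\theta_*$, and $\nabla f(\theta_*)=0$.*

**A2 (Few large eigenvalues)** *$\mu I\preceq\nabla^2f(\theta_*)\preceq LI$ with $\mu>0$, and $\lambda_{k+1}(\nabla^2f(\theta_*))\le\kappa\mu$, where $1\le k<N$.*

**Theorem 2 (Local linear convergence)** *Suppose A1 and A2 hold. Let $\ell=\tilde O(1)$ be a sufficiently large polylogarithmic factor, let $k\ell\le r\le N$, and set $\delta=\min\{2L,\,2\kappa\mu(N\ell/r)^{1/4}\}$. If $\theta_0$ is close enough to $\theta_*$, then with probability at least $1-1/N$, Algorithm 1 reads at most $r$ columns in total and*

$$\|\theta_n-\theta_*\|_H\le2^{-n}\|\theta_0-\theta_*\|_H\qquad\text{for all }n.$$

*Each iteration uses one gradient and $\tilde O(\sqrt\kappa\,(N/r)^{1/8})$ products. If $f$ is quadratic, every $\theta_0$ is allowed.*

A lower bound on the local rate need only be proved for quadratics. Let $\mathcal Q(N,k,\kappa)$ be the class of functions

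$$f(\theta)=\tfrac12\theta^TH\theta-b^T\theta,\qquad I\preceq H\preceq NI,\qquad\lambda_{k+1}(H)\le\kappa.$$

A *$(T,r)$-method* is a randomized algorithm that receives $b$, requests at most $T$ products and $r$ columns in any adaptive order, and returns $\theta$ with

$$\mathbb E[f(\theta)-\min f]\le\tfrac12\,(f(0)-\min f)\qquad\text{for every }f\in\mathcal Q(N,k,\kappa).$$

There is no restriction on its memory, its arithmetic or the span of its queries. Put

$$T_*=\sqrt\kappa+\min\big\{k,\ \sqrt\kappa\,(N/r)^{1/8}\big\}.$$

**Theorem 3 (Lower bound)** *There are absolute constants $\kappa_0,N_0,C$ with the following property. Let $N\ge N_0$, $\kappa\ge\kappa_0$, $1\le r\le N/\log^5N$ and $T_*\le N^{1/20}$. Then every $(T,r)$-method satisfies*

$$T+1\ge T_*/\log^CN.$$

The proof hides a small Wishart linear system in a random subspace of a large random matrix. We first show that adaptively chosen columns can be simulated from one nonadaptive sketch and a few products (Appendix E). We then show that this sketch can be generated without any product with the hidden matrix, and that later queries can be answered consistently at polylogarithmic cost (Appendix F). A fast method would therefore solve the Wishart system with too few products.

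**Corollary 4 (Optimal trade-off)** *Under the hypotheses of Theorem 3, and for $k\le\sqrt N$, the least $T\ge1$ for which a $(T,r)$-method exists is $\tilde\Theta(T_*)$. It is attained by CG or by SHQN.*

## 4. Example: Large linear systems

Take $\kappa=\kappa_0$, so that $H$ is a rank-$k$ matrix plus a well-conditioned one, and omit logarithmic factors. In the range of Corollary 4, halving the error with $T\ll k$ products is possible exactly when one reads a fraction $T^{-8}$ of the columns.

For $k=N^{1/2}$ and $r=N^{3/5}$, the Nyström bound is $N^{1/5}$ products. SHQN uses $N^{1/20}$, which is optimal. For $k=N^{1/100}$, even $N^{0.92}$ columns give no improvement over CG. More generally, reading $\mathrm{poly}(k)$ columns per iteration cannot remove the worst-case effect of $k$ large eigenvalues once $N$ is a sufficiently large power of $k$.

These are statements about oracle complexity. We have not optimized the logarithmic factors or run numerical experiments.

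# Supplementary Material

## Appendix A. Details on the Algorithm

Write $\mathcal M(X)=I+X^TX$. A *solver for $X$* is a procedure that applies a fixed symmetric matrix $Z$ with $\frac12\mathcal M(X)^{-1}\preceq Z\preceq2\mathcal M(X)^{-1}$. Lemma 5 explains how to convert one solver into another and how to sample rows.

**Algorithm 2** Preconditioner from Hessian columns

> **Input:** $H$, a bound $L\ge\|H\|$, and $\delta\le L$.
>
> Set $j_*=\lceil\log_2(L/\delta)\rceil$, $\delta_j=2^j\delta$, $X_j=H^2/\delta_j^2$ and $Z_{j_*}=I$.
>
> **for** $j=j_*-1,\dots,0$ **do**
>
> 1. Convert $Z_{j+1}$ into a temporary solver for $X_j$. Sample rows to define $X'=D_1X_j$.
> 2. Convert it into a temporary solver for $X'^T$. Sample rows to define $X''=D_2X'^T$.
> 3. Read the columns $HD_1^T$ and $HD_2^T$. Form $X''=(HD_2^T)^T(HD_1^T)/\delta_j^2$ and invert $\mathcal M(X'')$.
> 4. Convert this inverse into solvers for $X'^T$, then $X'$, then $X_j$. Call the last one $Z_j$, and discard the temporary solvers.
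>
> **output** $B^{-1}=\frac1{16}\sum_{j=0}^{j_*}\delta_j^{-1}Z_j$.

## Appendix B. Discussion on assumptions

**The class.** A2 bounds one eigenvalue, whereas the assumption in [14] bounds the sum of all the trailing eigenvalues. The condition $H\preceq NI$ in $\mathcal Q$ only keeps the logarithmic factors in terms of $N$. Any larger polynomial bound gives the same corollary.

**The dimension.** We have not optimized the exponent $20$ in Theorem 3. We do not determine the trade-off when $T_*>N^{1/20}$.

**The oracle.** Theorem 3 concerns whole columns. It does not cover arbitrary sets of $rN$ entries or free access to the exact diagonal. RPC pivoting is nevertheless within the model on the hard instances of Appendix G. With high probability, before rescaling, their diagonal entries are at most $C$ and their principal submatrices of order $r+1$ are at least $cI$. Each RPC pivot can therefore be drawn exactly by rejection sampling, using $O(1)$ columns in expectation.

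## Appendix C. Preliminary lemmas

We use the following standard facts. See [24] for (G1)–(G3) and [5] for (G4).

- **(G1)** The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie in $\sqrt a\pm(\sqrt b+u)$ except with probability $2e^{-u^2/2}$. The upper bound remains true if a fixed set of entries is replaced by zeros.
- **(G2)** For a standard Gaussian vector $x$ and symmetric $Q$, the variable $\xi=x^TQx-\operatorname{tr}Q$ satisfies $\mathbb P(|\xi|>u)\le2\exp(-c\min\{u^2/\|Q\|_F^2,u/\|Q\|\})$. If $\|Q\|\le1/4$, then $\mathbb Ee^\xi\le e^{2\|Q\|_F^2}$.
- **(G3)** A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$.
- **(G4)** Let $G$ have i.i.d. centered Gaussian entries, and observe adaptively chosen vectors $G^Tw$ and $Gq$. Let $P$ and $P'$ project onto the orthogonal complements of the $w$'s and the $q$'s. Given the observations, $PGP'$ has the law of $P\tilde GP'$, where $\tilde G$ is an independent copy of $G$.

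**Lemma 5** *Let $X$ have at most $N$ rows and columns, with $\|X\|\le\Theta$ and $\Theta\ge2$. Suppose a solver for $X$ is given. Each item below takes $\mathrm{polylog}(N\Theta)$ solver calls, multiplications by the matrices involved, and vector operations.*

*(i) If $\frac1{16}\mathcal M(X)\preceq\mathcal M(X')\preceq16\mathcal M(X)$, we can apply a solver for $X'$.*

*(ii) We can apply a solver for $X^T$.*

*(iii) With probability $1-(N\Theta)^{-10}$, we can find a rescaled row selection $D$ with $\frac12\mathcal M(X)\preceq\mathcal M(DX)\preceq2\mathcal M(X)$. It has $O\big((1+\sum_i\frac{\sigma_i^2}{1+\sigma_i^2})\log(N\Theta)\big)$ rows, where $\sigma_i=\sigma_i(X)$.*

**Proof** (i) The Richardson operator $\sum_{i<s}(I-Z\mathcal M(X')/32)^iZ/32$ is symmetric and is within a factor $1\pm e^{-cs}$ of $\mathcal M(X')^{-1}$.

(ii) We have $\mathcal M(X^T)^{-1}=I-X\mathcal M(X)^{-1}X^T$. Use the operator in (i) to replace $\mathcal M(X)^{-1}$ by an approximation of relative accuracy $\epsilon=1/(2+2\Theta^2)$. The resulting error has norm at most $\epsilon$, and $\epsilon I\preceq\frac12\mathcal M(X^T)^{-1}$.

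(iii) The score of a row $x_i^T$ is $x_i^T\mathcal M(X)^{-1}x_i$. The scores sum to $\sum_i\sigma_i^2/(1+\sigma_i^2)$. Each is within a factor $4$ of $\|XZx_i\|^2+\|Zx_i\|^2$. A Gaussian projection with $O(\log(N\Theta))$ rows estimates all these norms simultaneously to a constant factor.

Keep row $i$ independently with probability $p_i$ equal to $C\log(N\Theta)$ times its estimate, capped at $1$, and rescale it by $p_i^{-1/2}$. After conjugation by $\mathcal M(X)^{-1/2}$, the matrix $\mathcal M(DX)$ has mean $I$, and each random summand has norm at most $c/\log(N\Theta)$. The matrix Bernstein inequality [23] gives the spectral bound. The scalar Chernoff bound gives the number of rows. ■

Next, let $V=XX^T$, where $X$ is $d\times d$ with i.i.d. $N(0,1/d)$ entries. Call $V$ *regular* if $(20d)^{-2}I\preceq V\preceq9I$. For $d\ge10$ this has probability at least $0.9$, by (G1) and the bound $\mathbb P(\sigma_d(X)\le u/d)\le u$ of [15]. The following lemma uses the Schur complement argument of [7], but we need a much smaller success probability than is proved there.

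**Lemma 6** *Fix a unit vector $q$. If a randomized algorithm makes fewer than $t$ products with $V$ and returns $v$, then*

$$\mathbb P\big(V\text{ is regular and }\|Vv-q\|\le1/(120d)\big)\le Ct\,e^{-c\sqrt{d/t}}.$$

**Proof** By enlarging $C$, we may assume that $t\le d/100$ and that $te^{-c\sqrt{d/t}}$ is smaller than any prescribed constant. Query $v$ as well, and orthonormalize and pad the queries to obtain $w_1,\dots,w_t$. Let $v_j$ minimize $\|v'-V^{-1}q\|_V$ over $v'\in\operatorname{span}(w_1,\dots,w_j)$, and put $y_j=q-Vv_j$. Then $\|y_0\|=1$. On the event in the lemma,

$$\|y_t\|^2\le9\|v-V^{-1}q\|_V^2\le9(20d)^2(120d)^{-2}=1/4.$$

Let $S_j$ be the Schur complement of $V$ on the orthogonal complement of the first $j$ queries, which has dimension $p=d-j$. Given the past, observing $Vw$ for $w=w_{j+1}$ is equivalent to observing $S_jw$. Block elimination gives

$$y_{j+1}=y_j-\langle w,y_j\rangle\,S_jw/(w^TS_jw).$$

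By induction and the Bartlett decomposition, $S_j$ is conditionally Wishart with $p$ degrees of freedom. Hence $S_jw/(w^TS_jw)=w+g/\chi$, where $g$ is standard Gaussian in the remaining $p-1$ dimensions and $\chi^2\sim\chi_p^2$ is independent of $g$. With $a=\langle w,y_j\rangle/\|y_j\|$ and a suitable first coordinate,

$$\xi_j:=\frac{\|y_{j+1}\|^2}{\|y_j\|^2}-1=a^2\Big(\frac{\|g\|^2}{\chi^2}-1\Big)-2a\sqrt{1-a^2}\,\frac{g_1}\chi.$$

Given the past, $\mathbb E\xi_j=a^2/(p-2)\ge0$, $\mathbb E\xi_j^2\le C$, and $\mathbb P(|\xi_j|>u)\le Ce^{-cdu^2}$ for $u\le1$.

Take $u=(dt)^{-1/4}$ and $\tilde\xi_j=\xi_j\mathbf 1\{|\xi_j|\le u\}$. The probability that some $\xi_j\ne\tilde\xi_j$ is at most $Cte^{-c\sqrt{d/t}}$. By Cauchy–Schwarz, the conditional means of the $\tilde\xi_j$ sum to at least $-0.1$. Also $\log(1+\tilde\xi_j)\ge\tilde\xi_j-u^2$ and $tu^2\le0.1$. So $\prod_j(1+\tilde\xi_j)\le1/4$ forces the centered sum of the $\tilde\xi_j$ below $-1$. By Azuma's inequality, this has probability at most $e^{-1/(8tu^2)}=e^{-\sqrt{d/t}/8}$. ■

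## Appendix D. Proof of the upper bounds

**Proof of Theorem 1** Since $\|X_{j_*}\|\le1$, the identity is a solver for $X_{j_*}$. Since $X_j=4X_{j+1}$, Lemma 5 justifies each conversion in Algorithm 2. All the sampling steps succeed with probability at least $1-1/N$.

The matrix $D_1$ has $\tilde O(1+d_4(\delta_j))\le\tilde O(1+d_4(\delta))$ rows. This also bounds the rank of $X'$, so the same estimate holds for $D_2$. Forming $X''$ and inverting $\mathcal M(X'')$ takes $O(Ns^2)$ operations. A multiplication by $X_j$, $X'$ or $X'^T$ takes two products. The solver $Z_j$ consists of three nested conversions of an explicit inverse and does not call $Z_{j+1}$. Hence every solver, including the temporary ones, takes $\tilde O(1)$ products and $\tilde O(N+s^2)$ other operations.

For $|\lambda|\le L$, put $x=\max\{|\lambda|,\delta\}$ and $\phi(\lambda)=\sum_j\delta_j^3/(\lambda^4+\delta_j^4)$. The term with $x\le\delta_j<2x$ gives $\phi(\lambda)\ge1/(4x)$. Summing geometric series on either side of $x$ gives $\phi(\lambda)\le4/x$. Since $\sum_j\delta_j^{-1}Z_j$ is within a factor $2$ of $\phi(H)$, it lies between $\frac18$ and $16$ times $(|H|+\delta I)^{-1}$. ■

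**Proof of Theorem 2** For $\theta_0$ close to $\theta_*$, we have $\frac\mu2I\preceq H\preceq2LI$ and $\lambda_{k+1}(H)\le2\kappa\mu$. We also have $0.9H\preceq\nabla^2f\preceq1.1H$ on the $H$-ball about $\theta_*$ through $\theta_0$. For quadratics these bounds hold for every $\theta_0$.

If $\delta=2L$, no columns are read. Otherwise $d_4(\delta)\le k+N(2\kappa\mu/\delta)^4\le2r/\ell$, so at most $r$ columns are read. The condition number of $B^{-1}H$ is at most $384\delta/\mu$. The usual Chebyshev bound for CG then shows that $p_n$ approximates $H^{-1}\nabla f(\theta_n)$ with relative $H$-norm error at most $1/4$.

Write $\nabla f(\theta_n)=\bar H(\theta_n-\theta_*)$, where $\bar H$ is the average Hessian on the segment. Then

$$\|\theta_{n+1}-\theta_*\|_H\le(0.1+1.1/4)\,\|\theta_n-\theta_*\|_H.$$

The iterates stay in the ball, and each iteration takes $\tilde O(\sqrt{\delta/\mu})$ products. ■

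## Appendix E. Removing the adaptivity of the columns

From now on $m=4N$. The matrices $G\in\mathbb R^{N\times m}$ and $\Omega\in\mathbb R^{R\times m}$ have i.i.d. $N(0,1/m)$ entries.

**Proposition 7** *Fix a symmetric $M\in\mathbb R^{m\times m}$ and $b_0\in\mathbb R^m$. Suppose an algorithm receives $Gb_0$ and requests at most $T$ products and $r$ columns of $GMG^T$, with its output $\theta$ among the product queries. Let $n=T+r$ and $Cn\log^3N\le R\le m$. Then a simulator that is given $b_0$, $\Omega$ and $M\Omega^T$, and makes $O(T\log N)$ products with $M$, can sample $G^T\theta$ up to total variation error $O(1/N)$.*

**Proof** Orthonormalize the queries, skipping dependent ones. Append column queries until there are exactly $n$ vectors $w_1,\dots,w_n$. Their span contains a coordinate subspace of codimension at most $T$.

*Step 1: Revealing $G$ gradually.* Let $g_j=G^Tw_j$. Let $q_1,q_2,\dots$ be obtained by orthonormalizing $b_0,Mg_1,Mg_2,\dots$, with an arbitrary new direction used at any dependent step. The vectors $Gq_1,g_1,Gq_2,g_2,\dots$ determine all the answers. By (G4), they can be generated as

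$$Gq_l=\sum_{j<l}\langle g_j,q_l\rangle w_j+P^\perp_{w_1,\dots,w_{l-1}}z_l,\qquad g_j=\sum_{l\le j}\langle z_l,w_j\rangle q_l+P^\perp_{q_1,\dots,q_j}\xi_j.\tag{3}$$

Here $z_l\sim N(0,I_N/m)$ and $\xi_j\sim N(0,I_m/m)$ are drawn afresh.

Define $a_j\in\mathbb R^n$ by $a_j(l)=\langle z_l,w_j\rangle\mathbf 1\{l\le j\}$, and put $A_j=[a_1,\dots,a_j]$ and $Z=[z_1,\dots,z_n]$. The difference $Z^T[w_1,\dots,w_n]-A_n$ is strictly triangular. Its nonzero entries are i.i.d. $N(0,1/m)$, because $z_l$ is drawn after $w_1,\dots,w_{l-1}$. Apply (G1) to this difference, to $Z$, and to every set of $n$ rows of $Z$. With probability $1-O(1/N)$,

$$\|A_n\|\le3,\qquad\sigma_{T+1}(A_n)\le\eta:=C\sqrt{n\log N/m}.\tag{4}$$

The second bound follows by restricting to the coordinate subspace above.

*Step 2: Removing the large part of $A_n$ online.* We use the update rule of [18]. Maintain a subspace $\mathcal S$, initially zero. At time $j$, while $\|P_{\mathcal S}^\perp A_j\|>2\eta$, take a top unit right singular vector $v$ of $P_{\mathcal S}^\perp A_j$ and add $A_jv$ to $\mathcal S$. Call the resulting subspace $\mathcal S_j$. It is supported on the first $j$ coordinates.

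The chosen vectors $v$, padded with zeros, are orthonormal, since $P_{\mathcal S}^\perp A_j$ annihilates the earlier ones. If there are $s\ge T$ of them, their images under $A_n$ span a parallelepiped of volume at least $(2\eta)^s$. By (4), this volume is at most $3^T\eta^{s-T}$. Hence $s=O(T\log N)$.

Put $a_j'=P^\perp_{\mathcal S_j}a_j$. We claim that

$$\|[a_1',\dots,a_n']\|\le2\eta\,(1+\lceil\log_2n\rceil).\tag{5}$$

Write $a_j'=P_{\mathcal S_n}^\perp a_j+\sum_{i>j}(P_{\mathcal S_i}-P_{\mathcal S_{i-1}})a_j$. The first terms form a matrix of norm at most $2\eta$. Partition the pairs $i>j$ according to the dyadic interval whose midpoint $u$ separates them, so that $j\le u<i$. The block belonging to one interval is a compression of $P_{\mathcal S_u}^\perp A_u$ and has norm at most $2\eta$. Blocks at the same scale have orthogonal domains and orthogonal ranges. Summing over scales proves (5).

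*Step 3: Obtaining the rest from the sketch.* The simulator draws the $z_l$ itself. At time $j$, it chooses a unit vector $c_j\in\mathbb R^R$ satisfying

$$c_j\perp c_1,\dots,c_{j-1},\qquad\langle\Omega q_l,c_j\rangle=a_j'(l)\quad(l\le j).\tag{6}$$

The choice uses no information about $\Omega$ beyond the vectors $\Omega q_l$, $l\le j$, and $\Omega^Tc_i$, $i<j$. It then sets

$$g_j=\Omega^Tc_j+\sum_{l\le j}(a_j-a_j')(l)\,q_l.$$

By (G4), the component of $\Omega^Tc_j$ orthogonal to $q_1,\dots,q_j$ is a fresh Gaussian vector. So $g_j$ has exactly the conditional law in (3).

The vector $M\Omega^Tc_j$ is known from the sketch. Since $a_j-a_j'\in\mathcal S_j$, the other part of $Mg_j$ is known once we have made one product with $M$ for each vector added to $\mathcal S$. This takes $O(T\log N)$ products.

It remains to solve (6). For the analysis, if (6) fails, continue with any unit $c_j$ orthogonal to its predecessors and use (3) with $\xi_j=\Omega^Tc_j$. By (G4), there are fresh vectors $\zeta_l\sim N(0,I_R/m)$ that agree with $\Omega q_l$ on the orthogonal complement of $c_1,\dots,c_{l-1}$. With probability $1-O(1/N)$, the matrix $[\zeta_1,\dots,\zeta_n]$ has least singular value at least $\frac12\sqrt{R/m}$, and the strictly triangular Gaussian matrix $(\langle\zeta_l,c_i\rangle)_{l>i}$ has norm at most $\eta$.

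Suppose that (6) held before time $j$. Then $\langle\zeta_l,c_i\rangle=a_i'(l)$ for $l\le i<j$, and (5) gives

$$\sigma_{\min}\big(P^\perp_{c_1,\dots,c_{j-1}}[\zeta_1,\dots,\zeta_j]\big)\ge\tfrac12\sqrt{R/m}-C\eta\log N\ge2\eta\ge\|a_j'\|.$$

Thus the linear system (6) has a solution of norm at most $1$. Since $R>2n$, we can add a vector in its null space to reach norm $1$.

The simulator aborts if (6) fails or if it exceeds its product budget. Otherwise it obtains $G^T\theta$ as a linear combination of the $g_j$. ■

## Appendix F. Simulating the sketch

We first show how to sample a Gaussian measure tilted by a quartic function, using one explicit polynomial map. Approximate transport maps were used for random matrix models in [6].

Let $\mathcal H$ be a Euclidean space of dimension $D$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Let $t\mapsto Q_t$ be a linear map from $\mathcal H$ to symmetric $n\times n$ matrices, with $\|Q_t\|\le\epsilon\|t\|$. Define $h(x)\in\mathcal H$ and operators $\mathsf C,\hat{\mathsf C}(x)$ on $\mathcal H$ by

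$$\langle t,h(x)\rangle=x^TQ_tx-\operatorname{tr}Q_t,\qquad\langle t,\mathsf Cs\rangle=\operatorname{tr}(Q_tQ_s),\qquad\langle t,\hat{\mathsf C}(x)s\rangle=\langle Q_tx,Q_sx\rangle.$$

Given a symmetric operator $\mathsf K$ and $\nu\in\mathcal H$, put $\mathsf A=I+\mathsf C\mathsf K$ and

$$w(x)=e^{-\frac14\langle h(x)+\nu,\,\mathsf K(h(x)+\nu)\rangle},\qquad z=(\det\mathsf A)^{-1/2}e^{-\frac14\langle\nu,\,\mathsf K\mathsf A^{-1}\nu\rangle},$$

$$\psi(h)=\mathsf A^{-1/2}h-\mathsf A^{-1}\mathsf C\mathsf K\nu,\qquad t(x)=\tfrac12\mathsf C^{-1}\big(\psi(h(x))-h(x)\big),\qquad\Phi(x)=x+Q_{t(x)}x.\tag{7}$$

Powers of matrices close to $I$ are defined by the binomial series.

**Lemma 8** *Suppose that $\|\mathsf C-I\|,\|\mathsf K\|\le1/100$, $\|\nu\|\le\beta$, $4D\le\beta^2$, and $\epsilon\le c\beta^{-4}$ for a sufficiently small $c$. Let $\mathcal G_s=\{x:\|h(x)\|\le s\beta,\ \|\hat{\mathsf C}(x)-\mathsf C\|\le s\sqrt\epsilon\}$. Then:*

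*(i) $\gamma(\|\hat{\mathsf C}-\mathsf C\|>\sqrt\epsilon)\le2\cdot9^De^{-c'/\epsilon}$ for an absolute $c'>0$.*

*(ii) On $\mathcal G_3$, the image of $\gamma$ under $\Phi$ dominates the measure $w\gamma/(2z)$.*

*(iii) $\int w\,d\gamma\ge z/4$.*

**Proof** For unit $t$, we have $\|Q_t^2\|_F\le2\epsilon$ and $\|Q_t^2\|\le\epsilon^2$. Part (i) follows from (G2) and a $1/4$-net.

*Inverting $\Phi$.* Define the linear map $\mathsf X_x$ by $\mathsf X_xs=Q_sx$. Then $\hat{\mathsf C}(x)=\mathsf X_x^T\mathsf X_x$, the derivative of $h$ is $2\mathsf X_x^T$, and $\|\mathsf X_x-\mathsf X_{x'}\|\le\epsilon\|x-x'\|$.

Fix $x'\in\mathcal G_3$. For $\|t\|\le\beta$, put $x_t=(I+Q_t)^{-1}x'$. Then $\|x_t-x'\|\le3\beta$, and so

$$\hat{\mathsf C}(x_t)=\mathsf C+O(\sqrt\epsilon),\qquad\mathsf X_{x_t}^T(I+Q_t)^{-1}\mathsf X_{x_t}=\mathsf C+O(\sqrt\epsilon).\tag{8}$$

The derivative of $t\mapsto h(x_t)$ is $-2$ times the second operator in (8). Hence $e(t)=h(x')-h(x_t)-2\mathsf Ct$ vanishes at $0$ and is $O(\sqrt\epsilon)$-Lipschitz. The equation $t=t(x_t)$ is equivalent to $\psi(h(x_t))=h(x')-e(t)$, that is, to

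$$t=\tfrac12\mathsf C^{-1}(\mathrm{id}-\psi^{-1})\big(h(x')-e(t)\big).$$

Both $\psi$ and $\psi^{-1}$ move any $u$ by at most $(\|u\|+\beta)/50$. So the right side is a contraction of the ball $\|t\|\le\beta$. It follows that $\Phi$ maps $\mathcal D=\{x:\|t(x)\|\le\beta,\ \Phi(x)\in\mathcal G_3\}$ bijectively onto $\mathcal G_3$.

For $x\in\mathcal G_2$, we have $\|t(x)\|\le\beta/10$. The map $\Phi$ then changes $\hat{\mathsf C}$ by $O(\epsilon\beta)$ and changes $h$ by $2\hat{\mathsf C}(x)t(x)+O(\epsilon\beta^2)$. Thus $\mathcal G_2\subset\mathcal D$.

*The density.* Let $x\in\mathcal D$, and write $x'=\Phi(x)$, $t=t(x)$, $h=h(x)$ and $\psi=\psi(h)=h+2\mathsf Ct$. The derivative of $\Phi$ is

$$\Phi'(x)=I+Q_t+\mathsf X_x\mathsf C^{-1}(\mathsf A^{-1/2}-I)\mathsf X_x^T.$$

By Sylvester's determinant identity and (8), up to errors $O(\beta^2\sqrt\epsilon)$,

$$\log\det\Phi'(x)=\operatorname{tr}Q_t-\tfrac12\langle t,\mathsf Ct\rangle-\tfrac12\log\det\mathsf A,$$

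$$\tfrac12(\|x'\|^2-\|x\|^2)=\operatorname{tr}Q_t+\langle t,h\rangle+\tfrac12\langle t,\mathsf Ct\rangle.$$

The second quantity minus the first is the log-density at $x'$, relative to $\gamma$, of the image of $\gamma|_{\mathcal D}$. Completing the square and using (7) gives

$$\langle t,h\rangle+\langle t,\mathsf Ct\rangle=\tfrac14\langle\psi,\mathsf C^{-1}\psi\rangle-\tfrac14\langle h,\mathsf C^{-1}h\rangle=-\tfrac14\langle\psi+\nu,\mathsf K(\psi+\nu)\rangle+\tfrac14\langle\nu,\mathsf K\mathsf A^{-1}\nu\rangle.$$

Since $\psi=h(x')+O(\beta\sqrt\epsilon)$, the density is within a factor $2$ of $w(x')/z$. This proves (ii) and gives $\int w\,d\gamma\ge z\gamma(\mathcal G_2)/2$. Finally, $\gamma(\mathcal G_2)\ge1/2$ by (i) and $\int\|h\|^2d\gamma=2\operatorname{tr}\mathsf C$. ■

Let $W$ be a symmetric $m\times m$ Gaussian matrix with density proportional to $e^{-m\|W\|_F^2/4}$. Let $U\in\mathbb R^{m\times d}$ have i.i.d. $N(0,1/m)$ entries, independent of $W$. Let $E_1$ project onto the first $R$ coordinates, and put $E_2=I-E_1$ and $\Pi(S)=S-E_2SE_2$. For a symmetric $d\times d$ matrix $J$, the matrix

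$$Y=\Pi(W+UJU^T)$$

records the first $R$ columns of $W+UJU^T$. Write $\mathbb P_J$ for the law of $(Y,U)$. All $o(1)$ terms below are uniform as $m\to\infty$.

**Proposition 9** *Let $\Lambda\ge1$ and $C(d\log m)^8\le R\le c_0m/\Lambda^4$, where $c_0$ is a small absolute constant. There is a family of $\exp(O(\log^2m))$ randomized procedures, accessing $J$ only through products, with the following properties. Each outputs $Y$ without any product with $J$. It then provides products with a fixed matrix $\tilde U$ and its transpose, at a cost of $\mathrm{polylog}(m)$ products with $J$ each. For every $J$ with $\|J\|\le\Lambda$, one of the procedures admits a jointly defined $U$ such that, for every event $\mathcal A$,*

$$\mathbb P\big((Y,U)\in\mathcal A,\ \|U-\tilde U\|\le m^{-20}\big)\ge\mathbb P_J(\mathcal A)/16-o(1).$$

**Proof** Put $\alpha=R/m$, $n_1=R$, $n_2=m-R$ and $\rho=\Lambda^2\sqrt\alpha\le\sqrt{c_0}$. For the analysis, use an eigenbasis of $J$, with eigenvalues $\lambda_1,\dots,\lambda_d$.

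*Step 1: The conditional law of $U$.* Let $\pi$ be the law of $\Pi(W)$. Given $U$, the density of $Y$ relative to $\pi$ is

$$\exp\big(\tfrac m2\langle Y,UJU^T\rangle-\tfrac m4\|\Pi(UJU^T)\|_F^2\big).$$

With $\Gamma_i=U^TE_iU$, the last squared norm equals $\operatorname{tr}(\Gamma_1J\Gamma_1J)+2\operatorname{tr}(\Gamma_1J\Gamma_2J)$. Let $\Delta_i=(m\Gamma_i-n_iI)/\sqrt{n_i}$, and let $u_a$ be the columns of $\sqrt m\,U$. Expanding in the $\Delta_i$ shows that the joint density, relative to $\pi(dY)\prod_a(2\pi)^{-m/2}du_a$, is exactly

$$\exp\Big(\tfrac m4\alpha(2-\alpha)\operatorname{tr}J^2-\tfrac12\sum_au_a^TP(\lambda_a)u_a-\tfrac14\langle\Delta,\mathsf K\Delta\rangle\Big),\qquad P(\lambda)=I-\lambda Y+\lambda^2(E_1+\alpha E_2).\tag{9}$$

Here $\Delta=(\Delta_1,\Delta_2)$ lies in the space $\mathcal H$ of pairs of symmetric matrices, with the Frobenius inner product and $D=d(d+1)$. The operator $\mathsf K$ multiplies the pair of $(a,b)$ entries by

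$$\mathsf K(\lambda_a,\lambda_b)=\lambda_a\lambda_b\begin{pmatrix}\alpha&\sqrt{\alpha(1-\alpha)}\\\sqrt{\alpha(1-\alpha)}&0\end{pmatrix}.$$

In particular, $\|\mathsf K\|\le2\rho$. The matrix $P(\lambda)$ is a weighted version of the Bethe Hessian [21].

*Step 2: Holomorphic bounds.* Call $Y$ *regular* if $\|Y_{11}\|\le C\sqrt\alpha$ and $\|Y_{21}^TY_{21}-I\|\le C\sqrt\alpha$. This has $\mathbb P_J$-probability $1-o(1)$ by (G1). Indeed, the first $R$ rows $U_1$ of $U$ satisfy $\|U_1\|^2\le C\alpha$ with probability $1-o(1)$. Given $U_1$, the rows of $Y_{21}$ are i.i.d. $N(0,(I+U_1J^2U_1^T)/m)$, and $\alpha\Lambda^2\le\sqrt\alpha$.

Fix a regular $Y$, and let $\lambda$ be complex with $|\lambda|\le2\Lambda$. Put $e=1+\alpha\lambda^2$. The Schur complement of the lower right block of $P(\lambda)$ is

$$S=I-\lambda Y_{11}+\frac{\alpha\lambda^4}eI-\frac{\lambda^2}e\big(Y_{21}^TY_{21}-I\big)=I+O(\rho).$$

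This is the estimate that determines the exponent in Theorem 3. It shows that $\Sigma(\lambda):=P(\lambda)^{-1}=F(\lambda)F(\lambda)^T$, with the holomorphic factor

$$F(\lambda)=\begin{pmatrix}S^{-1/2}&0\\(\lambda/e)\,Y_{21}S^{-1/2}&e^{-1/2}I\end{pmatrix}.$$

We have $\|E_1F\|\le2$ and $\|E_2F\|\le C\Lambda$. Moreover, $\Sigma_{11}=I+O(\rho)$ and $\|\Sigma_{21}\|\le C\Lambda$, while $\Sigma_{22}-I/e$ has rank at most $R$ and norm at most $C\Lambda^2$.

Substitute $u_a=F(\lambda_a)x_a$. For $t\in\mathcal H$, let $Q_t$ be the block matrix on $\mathbb R^{md}$ with blocks

$$(Q_t)_{ab}=\sum_{i=1}^2n_i^{-1/2}(t_i)_{ab}\,F(\lambda_a)^TE_iF(\lambda_b).$$

Then $\|Q_t\|\le\epsilon\|t\|$ with $\epsilon=C/\sqrt R$. In the notation of Lemma 8, $\Delta=h(x)+\nu$ with $\nu=(\nu_1(J),\nu_2(J))$, and $\mathsf C$ multiplies the pair of $(a,b)$ entries by $\mathsf C(\lambda_a,\lambda_b)$, where

$$\nu_i(\lambda)=\frac{\operatorname{tr}E_i\Sigma(\lambda)-n_i}{\sqrt{n_i}},\qquad\mathsf C_{ij}(\lambda,\lambda')=\frac{\operatorname{tr}\big(E_i\Sigma(\lambda)E_j\Sigma(\lambda')\big)}{\sqrt{n_in_j}}.$$

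The block bounds give, for all complex $|\lambda|,|\lambda'|\le2\Lambda$,

$$|\nu_i(\lambda)|\le C\rho\sqrt R,\qquad\mathsf C(\lambda,\lambda')=I+O(\rho).\tag{10}$$

Choose $c_0$ so that $\|\mathsf C-I\|,\|\mathsf K\|\le1/100$. By (9), the law of $(Y,x)$ is

$$b_J(Y)\,w(x)\,\pi(dY)\gamma(dx),\qquad b_J(Y)=\exp\big(\tfrac m4\alpha(2-\alpha)\operatorname{tr}J^2\big)\prod_a\det F(\lambda_a).\tag{11}$$

*Step 3: Lemma 8 applies on a typical set.* Let $\beta_0=\sqrt D\log m$ and $\mathcal E=\{\|\Delta\|\le\beta_0\}$. Under $\mathbb P_J$, the matrix $U$ is Gaussian, so $\mathbb E\|\Delta\|^2=2D$. Hence $\mathbb P_J(\mathcal E)=1-o(1)$, and $\mathbb P_J(\mathcal E\mid Y)\ge1/2$ with probability $1-o(1)$.

We claim that $\|\nu\|\le4\beta_0$ for every regular $Y$ with this property. Suppose otherwise, and take $t=-\nu/10$. The matrix $Q_t$ is block diagonal, so (10) gives $\|Q_t\|\le C\rho\le1/4$. On $\mathcal E$, we have $\langle t,h\rangle\ge0.075\|\nu\|^2$. The moment bound in (G2) therefore gives $\gamma(\mathcal E)\le\exp(-\|\nu\|^2/20)$. Also $w\le\exp(\beta_0^2/400)$ on $\mathcal E$, while Jensen's inequality gives

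$$\int w\,d\gamma\ge\exp\big(-(3D+\|\nu\|^2)/400\big).$$

Thus $\mathbb P_J(\mathcal E\mid Y)\le\exp(-\|\nu\|^2/25)<1/2$, a contradiction.

Put $\beta=5\beta_0$. The lower bound on $R$ gives $\epsilon\le c\beta^{-4}$, so Lemma 8 applies. On $\mathcal E$, we have $\|h\|\le\beta$, and the conditional density of $x$ relative to $\gamma$ is at most $\exp(\beta^2)$. Together with Lemma 8(i), this shows that

$$\mathcal T=\{Y\text{ regular},\ \|\nu\|\le4\beta_0,\ x\in\mathcal G_1\}\quad\text{satisfies}\quad\mathbb P_J(\mathcal T)=1-o(1).$$

*Step 4: The law of $Y$ is controlled by a few moments of $J$.* Let $z_J(Y)$ be the constant $z$ of Lemma 8. For regular $Y$, both $\log(b_Jz_J)$ and $\|\nu\|^2$ have the form

$$\sum_a\phi_1(\lambda_a)+\sum_{a,b}\phi_2(\lambda_a,\lambda_b).$$

By Step 2, the functions $\phi_1,\phi_2$ are holomorphic and bounded by $m^{O(1)}$ for arguments of modulus at most $2\Lambda$. They depend on $Y$ but not on $J$. By Cauchy's estimates, truncating their Taylor series at degree $j_0=O(\log m)$ changes either sum by at most $1/m$.

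Say that $J_0$ *matches* $J$ if $\|J_0\|\le\Lambda$ and $|\operatorname{tr}(J/\Lambda)^j-\operatorname{tr}(J_0/\Lambda)^j|\le m^{-C}$ for all $j\le j_0$. For large $C$, replacing $J$ by a matching $J_0$ changes $\log(b_Jz_J)$ and $\|\nu\|^2$ by at most $1/2$. A grid on the possible moment vectors gives a set of $\exp(O(\log^2m))$ matrices that contains a match for every $J$.

The procedure indexed by $J_0$ draws $Y$ from its marginal law under $\mathbb P_{J_0}$, and draws an independent $x\sim\gamma$. For regular $Y$, define

$$U=m^{-1/2}\big[F(\lambda_a)\Phi(x)_a\big]_{a\le d},\tag{12}$$

where $\Phi$ is built from the true $J$. Otherwise, put $U=\tilde U=0$.

Suppose that $J_0$ matches $J$. For every $Y$ occurring in $\mathcal T$, Lemma 8 also applies to $J_0$. By (11) and Lemma 8(iii), the sampled $Y$ has density at least $b_{J_0}z_{J_0}/4\ge b_Jz_J/8$ relative to $\pi$. By Lemma 8(ii), the law of $(Y,\Phi(x))$ therefore dominates $1/16$ of (11) on $\mathcal T$.

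*Step 5: Implementation by products.* Regard $x$ as an $m\times d$ matrix. For power series $F(\lambda)=\sum F_j\lambda^j$ and $\phi(\lambda,\lambda')=\sum\phi_{ij}\lambda^i\lambda'^j$, write

$$F[X]=\sum_jF_jXJ^j,\qquad\phi[X]=\sum_{i,j}\phi_{ij}J^iXJ^j.$$

Then, in any orthonormal basis of $\mathbb R^d$,

$$h_i(x)=\frac{F[x]^TE_iF[x]-n_iI}{\sqrt{n_i}}-\nu_i(J),\qquad Q_tx=F^T\Big[\sum_in_i^{-1/2}E_iF[x]\,t_i\Big],\qquad U=\frac{F[\Phi(x)]}{\sqrt m}.$$

By (7), each component of $t(x)$ is a sum of four terms of the form $\phi[h_i]$ or $\phi[\nu_i(J)]$. By Step 2, all the series involved are holomorphic and bounded by $m^{O(1)}$ up to radius $2\Lambda$. Their real coefficients are determined by $Y$.

So (12) is an expression of bounded depth in these series. Define $\tilde U$ by truncating each at degree $O(\log m)$. Then $\|U-\tilde U\|\le m^{-20}$ whenever $\|x\|\le m$, which has probability $1-o(1)$. The matrix $\tilde U$ is a sum of $\mathrm{polylog}(m)$ words of length $\mathrm{polylog}(m)$ in $J$ and known matrices. It and its transpose can therefore be applied with $\mathrm{polylog}(m)$ products with $J$. ■

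## Appendix G. Proof of the lower bound

**Proof of Theorem 3** Let $d=\lfloor T_*/\log N\rfloor\le N^{1/20}$. We may assume that $d\ge10$ and $T\le d$, since otherwise the claim is immediate.

Run the method $O(\log N)$ times, each time on the current residual. By Markov's inequality, on every instance in $\mathcal Q$ we obtain

$$\|\theta-\theta_*\|_H\le N^{-5}\|\theta_*\|_H\tag{13}$$

with probability $1-o(1)$. This uses $T'=O((T+1)\log N)$ products, including one at the output, and $r'=O(r\log N)$ columns. We enforce these budgets on all inputs.

*Step 1: The hard instances.* Take $G$, $W$ and $U$ independent, with the laws in Appendices E and F. Put

$$H_0=G(3I+W)G^T,\qquad K=G^TH_0^{-1}G,\qquad\Gamma=U^TKU.$$

With probability $1-o(1)$, we have $\|W\|\le5/2$ and $\|U\|\le2$, and the singular values of $G$ lie in $[1/3,5/3]$. Then $cI\preceq H_0\preceq CI$.

On this set of $(G,W)$, the function $\operatorname{tr}K/m$ takes values in $[c,C]$ and is $C$-Lipschitz, by the resolvent identity. Apply (G3) to a Lipschitz extension of it, and then apply Chebyshev's inequality to $\Gamma$ given $K$. This gives a deterministic $\vartheta\in[c,C]$ such that, with probability $1-o(1)$,

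$$E:=\Gamma^{-1}-\vartheta I\quad\text{satisfies}\quad\|E\|\le Cd\log N/\sqrt N.\tag{14}$$

Fix a regular $V$ as in Lemma 6. For a parameter $\Lambda_0\in[1,d^2]$, set

$$J=\Lambda_0V-\vartheta I,\qquad M=3I+W+UJU^T,\qquad\hat H=GMG^T.$$

The eigenvalues of $H_0^{-1}\hat H$ are $1$ and those of $I+\Gamma J=\Gamma(\Lambda_0V+E)$. By (14), there are absolute constants $c_1\le C_1$ with

$$\lambda_N(\hat H)\ge\mu_0:=c_1\Lambda_0/d^2,\qquad\lambda_{d+1}(\hat H)\le C_1,\qquad\lambda_1(\hat H)\le C_1\Lambda_0.$$

Choose $\kappa_0=C_1/c_1$ and $\Lambda_0=\max\{1,\kappa_0d^2/\kappa\}$. Then $H=\hat H/\mu_0$ satisfies $I\preceq H\preceq\kappa_0d^2I\preceq NI$ and $\lambda_{d+1}(H)\le\kappa$. If $d\le k$, this gives $\lambda_{k+1}(H)\le\kappa$. If $d>k$, then $d\log N\le k+\sqrt\kappa$ gives $\kappa_0d^2\le\kappa$, with the same conclusion. So $H$ is an admissible Hessian for $\mathcal Q(N,k,\kappa)$.

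Let $b_0=Uq+N^{-5}g$, where $g$ is an independent standard Gaussian vector, and let $b=Gb_0/\mu_0$. The Woodbury identity gives

$$\Lambda_0U^TG^T\hat H^{-1}GU=(V+E/\Lambda_0)^{-1}.$$

Hence (13) and (14) imply that, with probability $1-o(1)$, the vector $y=G^T\theta$ satisfies

$$\|y\|\le N,\qquad\|V(\Lambda_0U^Ty)-q\|\le Cd^2\|E\|+O(N^{-2})\le\frac1{240d}.\tag{15}$$

*Step 2: The size of the sketch.* Put $\Lambda=9\Lambda_0+\vartheta\ge\|J\|$ and $R=\lfloor c_0m/\Lambda^4\rfloor$. Since $T_*\le2\sqrt\kappa(N/r)^{1/8}$, we have

$$\Lambda\le C\max\{1,\ (N/r)^{1/4}/\log^2N\}.$$

Thus $R\ge c\min\{N,r\log^8N\}\ge cr\log^5N$. Also $\Lambda\le Cd^2$, so $R\ge cN^{3/5}$. For large $N$, it follows that

$$R\ge C(T'+r')\log^3N\qquad\text{and}\qquad R\ge C(d\log m)^8.$$

So Propositions 7 and 9 both apply.

*Step 3: The reduction.* Consider the following experiment, with input $(Y,U)$.

1. Draw fresh $W'$, $g$ and $\Omega$. Define $M=3I+Y+E_2(W'+UJU^T)E_2$ and $b_0=Uq+N^{-5}g$.
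2. Choose an orthogonal matrix $\mathcal O$, depending only on $\Omega$, whose first $R$ columns span the row space of $\Omega$.
3. Run the simulator of Proposition 7 on $\mathcal OM\mathcal O^T$ and $\mathcal Ob_0$. Let $y$ be $\mathcal O^T$ times its output, and return $v=\Lambda_0U^Ty$.

The sketch $\mathcal OM\mathcal O^T\Omega^T$ is computable from $Y$ and $\Omega$. The rest of the experiment needs only $O(T'\log N)$ products with $U$, $U^T$ and $J$.

Suppose first that $(Y,U)\sim\mathbb P_J$. By rotation invariance, $(\mathcal OM\mathcal O^T,\mathcal OU,\mathcal Ob_0)$ has the law in Step 1 and is independent of $\Omega$. By Proposition 7, (15) holds with probability $1-o(1)$. Let $\mathcal A$ be the set of inputs with $\|U\|\le2$ for which (15) has conditional probability at least $1/2$. Then $\mathbb P_J(\mathcal A)=1-o(1)$.

Now choose one of the procedures of Proposition 9 uniformly at random, and run the experiment on its output $(Y,\tilde U)$. With probability $\exp(-O(\log^2N))$, the right procedure is chosen, $(Y,U)\in\mathcal A$, and $\|U-\tilde U\|\le m^{-20}$.

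On this event, replacing $U$ by $\tilde U$ only shifts the Gaussian variables $E_2W'E_2$ and $N^{-5}g$, by $O(N^{-18})$ in Euclidean norm. It therefore changes the law of $(M,b_0)$, and hence that of $y$, by $o(1)$ in total variation. When $\|y\|\le N$, it changes $v$ by $O(N^{-18})$. Thus $\|Vv-q\|\le1/(120d)$ with conditional probability at least $1/3$.

We have constructed one algorithm that makes fewer than $t=\tilde O(T+1)$ products with $V$ and succeeds on every regular $V$ with probability $\exp(-O(\log^2N))$. Lemma 6 gives

$$\exp(-O(\log^2N))\le Ct\,e^{-c\sqrt{d/t}}.$$

Hence $d/t=O(\log^4N)$, which proves $T+1\ge T_*/\log^CN$. ■

**Proof of Corollary 4** The lower bound is Theorem 3. If $k\le\sqrt\kappa(N/r)^{1/8}$, then CG uses $O(k+\sqrt\kappa)=O(T_*)$ products [2]. To see this, take a residual polynomial that vanishes at the eigenvalues above $\kappa$, multiplied by a Chebyshev polynomial for $[1,\kappa]$.

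Otherwise, $T_*\le N^{1/20}$ gives $r\ge N^{3/5}\ge k\ell$. Apply one iteration of Theorem 2 with $\mu=1$, $L=N$ and $\theta_0=0$. Return $0$ if a budget is exceeded or the objective increases. The expected optimality gap is at most $1/4+1/N$ times the initial one. ■
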